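\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\setlist[enumerate]{leftmargin=*,itemsep=0.45em}

\title{A Short Proof of the Regret Bounds\\for the Single Quadratic Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asgari's single quadratic leader is an online algorithm that adapts to unknown
strong convexity and an unknown gradient scale, and pays no logarithmic factor
on general convex losses. We give a simpler proof of its main regret theorem,
for the same algorithm and with every constant intact. The original proof
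carries a four-term invariant, built on a Schur complement of the Hessian,
through each update and each change of scale. We bound the curvature of the
objective below by a sequence of quadratic forms that is never rescaled. The
whole stability cost then follows from one application of Jensen's inequality
and a comparison of sums with an integral. No matrix computation is needed.
The integral also gives a slightly better bound than the original one.
\end{abstract}

\noindent\textbf{Declaration of generative AI use.}
An AI model produced the proofs and the text of this note.

\section{Introduction}\label{sec:intro}
In online convex optimization, regret of order $\sqrt T$ is attainable for
convex losses and regret of order $\log T$ for strongly convex ones
\citep{Zinkevich,Hazan}. \citet{Asgari} adapts to both cases with an algorithm
that sees one subgradient per round, stores $O(d)$ numbers, and is told only
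the domain and a bound on its diameter. It minimizes a quadratic $Q_t$ over a
cone and uses the minimizer to bet a wealth $W_t$ against gradient descent.

The difficult part of the analysis is the inequality
$\min Q_T+\log W_T\ge-\Phi$, where $\Phi$ is explicit, logarithmic in $T$, and
independent of the dimension. It requires sharp control of both first- and
second-order stability terms, while $Q_t$ is rescaled whenever the gradient
norm sets a record. This note gives a shorter route to that inequality, and
with it a complete proof of \citep[Theorem~1]{Asgari}.

There are three contributions.
\begin{enumerate}
\item \textbf{Curvature without rescaling.}
If every round is weighted as it will be at the final time, the curvature of
the objective can only be underestimated. The resulting forms $P_t$ are plain
partial sums, so no curvature statistic has to be followed through a change of
scale.
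\item \textbf{One bound for every convex cost.}
Lemma~\ref{lem:sum} bounds the weighted sum of any convex increasing function
of the stability coefficients of $P_t$, vanishing at zero, by an integral. It
replaces the matrix calculations, the two separate telescoping estimates, and
the potential designed to absorb them.
\item \textbf{A smaller constant.}
The quantity $\Phi$ turns out to be an upper estimate of that integral. For
long runs, using the integral itself lowers the additive constant in $\Phi$
from about $4.95$ to less than $2.73$ (Corollary~\ref{cor:sharp}).
\end{enumerate}

The algorithm and the theorem are Asgari's, as are several elementary steps
of the proof. Section~\ref{sec:related} identifies these steps, and all of them
are proved again here. Sections~\ref{sec:problem}--\ref{sec:guarantees} recall
the setting, the algorithm, and the theorem. The proof occupies
Section~\ref{sec:proof}. Section~\ref{sec:sharp} evaluates the integral, and
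Section~\ref{sec:discussion} comments on scope.

\section{Related work}\label{sec:related}
The only earlier proof of Theorem~\ref{thm:main} known to us is the original
one. Table~\ref{tab:comparison} lists the parts of it that are removed.

\begin{table}[!htbp]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{The two stability analyses. Numbers in the left column refer to
equations of \citep{Asgari}.}\label{tab:comparison}
\vspace{0.4em}
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}X
 >{\raggedright\arraybackslash}X@{}}
\toprule
Original proof & Present proof\\
\midrule
Exact updates of a Schur complement and a mean, and block inversion of the
Hessian, (21)--(22)
& A completed square and Cauchy--Schwarz\\
An eigenvalue estimate, (23)
& Not needed\\
Separate telescoping estimates for the first and second powers of the
stability term, (24)
& One use of Jensen's inequality\\
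A family of four-term invariants, (27)
& Only $\min Q_t+\log W_t$ is followed\\
An identity for the rescaled Schur complement, and concavity of its potential,
after (27)
& Not needed, since $P_t$ is never rescaled\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{The original analysis}
Sections~\ref{sec:local}, \ref{sec:convex}, and~\ref{sec:finish} are condensed
versions of arguments in \citep{Asgari}: the treatment of clipping, the wealth
identity, and the cap on wealth when regret is positive. From the same source
we take the exact expansion of the surrogate's squared gradient, the scalar
inequalities that produce the constants $\gamma$ and $\kappa$, and the insight
that two scalars describe the relevant curvature. Our $F_t$ and $\rho_t$ are
the analogues of those scalars for $P_t$. They occur only inside the proof of
Lemma~\ref{lem:sum}.

\subsection{Universal algorithms and conic lifting}
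MetaGrad \citep{MetaGrad} and Maler \citep{Maler} adapt to curvature by
aggregating over a grid of learning rates. \citet{CO} avoid the grid, at the
price of extra logarithms, by centering a coin-betting learner \citep{OP} at a
weighted mean of past decisions. A mean of this kind also appears in
Lemma~\ref{lem:sum}. \citet{Conic} develop the lifting of a domain to a cone
and trace its history.

\citet{Yang} use the same lifting to build single learners that also handle
exp-concave losses, and they too bound a stability sum independently of the
dimension. Their basic algorithm needs a gradient bound and has convex regret
$O(\sqrt{T\log T})$. Their parameter-free version removes both drawbacks and
needs no diameter bound, using full matrices and restarts. These results
concern other algorithms, with other constants, and do not yield
Theorem~\ref{thm:main}.

\subsection{Leaders, clipping, and elliptical potentials}
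Following the minimum of a regularized objective is a standard way to analyze
a leader \citep{McMahan}. Our lower bound on the growth of $\rho_t$ is the
be-the-leader step of \citet{KV}. Clipping a gradient to the previous maximum
norm is due to \citet{Cutkosky}. The bound for adaptive gradient descent and
the comparison of sums with integrals are classical \citep{SM,Orabona}.
Lemma~\ref{lem:sum} plays the role of the elliptical potential lemma
\citep{Hazan}, which \citet{CVA} extend to other powers of the covariance
matrix. Those general bounds depend on the dimension.

\section{Problem formulation}\label{sec:problem}
Let $K\subseteq\mathbb R^d$ be closed and convex, with $0\in K$ and Euclidean
diameter at most one. Any domain with a known diameter bound takes this form
after a translation and a dilation. In round $t$ the learner chooses
$x_t\in K$ and is shown a subgradient $g_t\in\partial f_t(x_t)$ of a convex
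loss $f_t$. For $u\in K$, the regret and its linearization are
\[
\mathcal R_T(u)=\sum_{t=1}^T[f_t(x_t)-f_t(u)]
\ \le\ \mathcal L_T(u)=\sum_{t=1}^T\langle g_t,x_t-u\rangle.
\]
When all losses are $\alpha$-strongly convex, with $\alpha>0$, this improves to
\begin{equation}\label{eq:sc}
\mathcal R_T(u)\le\mathcal L_T(u)-\frac\alpha2\sum_t\|x_t-u\|^2.
\end{equation}
We write $\Pi_K$ for the Euclidean projection onto $K$, and
\[
B_t=\max_{i\le t}\|g_i\|,\qquad S_t=\sum_{i\le t}\|g_i\|^2,\qquad B_0=S_0=0.
\]

\section{The single quadratic leader}\label{sec:algorithm}
The algorithm of \citep{Asgari} works on the cone
$\mathcal C=\{(v,a):a\ge0,\ v\in aK\}$. It starts from
$Q_0(v,a)=2(\|v\|^2+a^2)$, $W_0=1$, and $z_1=0$, and repeats three steps.
\begin{enumerate}
\item Let $(v_t,a_t)$ minimize $Q_{t-1}$ over $\mathcal C$. Put
\[
d_t=\max\{1+W_{t-1}a_t,\ 2\|v_t-a_tz_t\|\},\qquad
\beta_t=\frac{v_t-a_tz_t}{d_t},\qquad
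\omega_t=\frac1{d_t-W_{t-1}a_t},
\]
and play $x_t=z_t+W_{t-1}\beta_t$.
\item On receiving $g_t$, put $h_t=g_t/B_t$, $p_t=\|h_t\|$,
$q_t=-\langle h_t,\beta_t\rangle$, $\lambda_t=B_{t-1}/B_t$, and
\[
b_t=\max\{p_t^2,\ \omega_t^2p_t^2+4\omega_t(1-\omega_t)q_t\},\qquad
s_t(v,a)=\langle h_t,v-ax_t\rangle+b_t\|v-ax_t\|^2.
\]
\item Set $z_{t+1}=\Pi_K(z_t-g_t/\sqrt{2S_t})$ and
\begin{equation}\label{eq:update}
Q_t=(1-\lambda_t)Q_0+\lambda_t(Q_{t-1}+s_t),\qquad
W_t=(1-\lambda_t)+\lambda_tW_{t-1}(1+q_t).
\end{equation}
\end{enumerate}
In steps 2 and 3 we read $0/0$ as $0$. The state therefore keeps its initial
value while $B_t=0$, exactly as in \citep{Asgari}.

\section{Regret guarantees}\label{sec:guarantees}
Fix a horizon $T$ and write $G=B_T$. We assume $G>0$, since otherwise
$\mathcal R_T(u)\le\mathcal L_T(u)=0$. The bounds involve the weights
$w_t=B_{t-1}b_t$, the jumps $j_t=B_t-B_{t-1}$, and
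\[
n=\frac1G\sum_tw_t,\qquad m=\frac1G\sum_tB_{t-1}p_t,\qquad
\Gamma=\max_tw_t,\qquad J=\sum_tj_t^2.
\]
With $\gamma=3-4\log2>0$, $L=\log(1+n/2)$, and $\vartheta=n/(n+2)$, let
\begin{equation}\label{eq:H}
\Phi=\min_{\kappa\in[1/4,1]}
\left\{2\kappa L+\frac{2(1-\kappa)^2}{\gamma}\vartheta\right\},\qquad
H=\Phi+\log\min\left\{1+m,\ 2+\frac{\sqrt{2S_T}}G\right\}.
\end{equation}
Both are nonnegative. Finally, let $C(u)=2(1+\|u\|^2)\le4$.

\begin{theorem}[{Asgari \citep[Theorem~1]{Asgari}}]\label{thm:main}
For all $u\in K$ and $a>0$,
\begin{align}
\mathcal R_T(u)&\le\sqrt{2S_T}+2G\le(\sqrt2+2)\sqrt{S_T},\label{eq:A}\\
\mathcal L_T(u)&\le G+C(u)Ga+\frac{GH}a+a\sum_tw_t\|x_t-u\|^2.\label{eq:B}
\end{align}
For $\alpha$-strongly convex losses one has in addition
$\mathcal R_T(u)\le S_T/(2\alpha)$ and
\begin{align}
\mathcal R_T(u)&\le G+C(u)Ga+\frac{GH}a
&&\text{if }2a\Gamma\le\alpha,\label{eq:C}\\
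\mathcal R_T(u)&\le C(u)Ga+\frac{GH}a
+\min\left\{G,\frac J{2(\alpha-2a\Gamma)}\right\}
&&\text{if }2a\Gamma<\alpha.\label{eq:D}
\end{align}
When $H>0$, the best choice in \eqref{eq:C} is
$a=\min\{\sqrt{H/C(u)},\alpha/(2\Gamma)\}$, with $\alpha/0=\infty$.
When $H=0$, \eqref{eq:D} implies $\mathcal R_T(u)\le J/(2\alpha)$.
\end{theorem}

\subsection{Original coordinates}
Suppose the original problem has diameter bound $D$, largest observed gradient
norm $\widehat G$, and $\mu$-strongly convex losses. Then $G=D\widehat G$ and
$\alpha=\mu D^2$. Inequality \eqref{eq:local} below shows that $\Gamma\le G$
and $n\le m\le T$. Taking $a=\alpha/(2G)$ in \eqref{eq:C} bounds the regret by
$D\widehat G+2\mu D^2+2\widehat G^2H/\mu$, and taking $\kappa=1/4$ in
\eqref{eq:H} gives $H\le\log T+O(1)$.

\section{Proof of the main theorem}\label{sec:proof}
Dividing all losses by $G$ changes neither the iterates nor $n,m,H$, and every
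claim of the theorem is homogeneous under this operation. We therefore assume
$G=1$, so that
\[
B_t\le1\quad(t\le T),\qquad \sum_tw_t=n,\qquad \sum_tj_t=1.
\]

\subsection{Feasibility and the surrogate at the leader}\label{sec:local}
Assume inductively that $W_{t-1}>0$ and that $Q_{t-1}-Q_0$ is a convex
quadratic. As $K$ is compact and convex, $\mathcal C$ is closed and convex, so
the leader exists and is unique. With $\theta=W_{t-1}a_t/d_t\in[0,1)$,
\[
x_t=(1-\theta)z_t+(W_{t-1}/d_t)v_t\in(1-\theta)K+\theta K=K.
\]
By the definition of $d_t$, we have $0<\omega_t\le1$ and
$\|\beta_t\|\le\frac12$, and at least one of these two upper bounds is
attained. In particular $|q_t|\le p_t\|\beta_t\|\le p_t/2\le\frac12$. Hence
\eqref{eq:update} preserves the inductive assumptions. We claim that
\begin{equation}\label{eq:local}
p_t^2\le b_t\le p_t\le1,\qquad s_t^*:=s_t(v_t,a_t)\ge q_t^2-q_t.
\end{equation}
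The first part holds because the second entry of the maximum defining $b_t$ is
at most $\omega_t(2-\omega_t)p_t\le p_t$. For the second part, note that
$r_t:=v_t-a_tx_t=\beta_t/\omega_t$, so
$s_t^*=b_t\|\beta_t\|^2/\omega_t^2-q_t/\omega_t$. Bound $b_t$ below by the
first entry of the maximum if $\omega_t=1$, and by the second if
$\|\beta_t\|=\frac12$. Either way,
$s_t^*\ge p_t^2\|\beta_t\|^2-q_t\ge q_t^2-q_t$.

\subsection{The wealth identity and the convex guarantee}\label{sec:convex}
Let $\bar g_t=B_{t-1}h_t$, so that $\|g_t-\bar g_t\|\le j_t$. Since
$B_t\lambda_t=B_{t-1}$ and $W_{t-1}q_t=\langle h_t,z_t-x_t\rangle$, the
recursions \eqref{eq:update} multiplied by $B_t$ sum to
\begin{align}
B_t(Q_t-Q_0)(v,a)&=\sum_{i\le t}
\bigl[\langle\bar g_i,v-ax_i\rangle+w_i\|v-ax_i\|^2\bigr],\label{eq:Q}\\
W_T-1&=\sum_t\langle\bar g_t,z_t-x_t\rangle\le m.\label{eq:W}
\end{align}
Projection is nonexpansive, so whenever $S_t>0$,
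\[
\langle g_t,z_t-u\rangle\le
\sqrt{S_t/2}\,\bigl(\|z_t-u\|^2-\|z_{t+1}-u\|^2\bigr)
+\frac{S_t-S_{t-1}}{\sqrt{8S_t}}.
\]
Summation by parts and $\|z_t-u\|\le1$ bound the total of the first terms by
$\sqrt{S_T/2}$. The total of the second terms is at most
$\int_0^{S_T}d\tau/\sqrt{8\tau}=\sqrt{S_T/2}$. By \eqref{eq:W},
\begin{equation}\label{eq:convex}
\mathcal L_T(u)=\sum_t\langle g_t,z_t-u\rangle
+\sum_t\langle g_t-\bar g_t,x_t-z_t\rangle+1-W_T
\le\sqrt{2S_T}+2-W_T.
\end{equation}
As $W_T>0$ and $S_T\ge1$, this gives \eqref{eq:A}.

\subsection{One bound for every convex cost}\label{sec:lemma}
Consider the partial sums
\[
P_t(v,a)=Q_0(v,a)+\sum_{i\le t}w_i\|v-ax_i\|^2.
\]
The following lemma holds for arbitrary points $x_t\in K$ and weights
$w_t\ge0$ with sum $n$.

\begin{lemma}\label{lem:sum}
There are numbers $\sigma_t\in(0,1]$ with $\|v-ax_t\|^2\le\sigma_tP_t(v,a)$ on
$\mathbb R^d\times\mathbb R$ such that, for every convex nondecreasing
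$\chi:[0,1]\to\mathbb R$ with $\chi(0)=0$,
\[
\sum_{t=1}^Tw_t\chi(\sigma_t)\le\int_2^{2+n}\chi(2/\tau)\,d\tau.
\]
\end{lemma}

\begin{proof}
Let $F_t=2+\sum_{i\le t}w_i$ and $\bar x_t=F_t^{-1}\sum_{i\le t}w_ix_i$. Since
$0\in K$, we have $\bar x_t\in K$, and so
$\varepsilon_t:=\|x_t-\bar x_t\|^2\le1$. Completing the square in $v$ gives
\[
P_t(v,a)=F_t\|v-a\bar x_t\|^2+\rho_ta^2,\qquad
\rho_t=P_t(\bar x_t,1)=\min_vP_t(v,1).
\]
Because each $\rho_t$ is a minimum,
\[
\rho_0=2,\qquad
\rho_t=P_{t-1}(\bar x_t,1)+w_t\varepsilon_t\ge\rho_{t-1}+w_t\varepsilon_t,
\qquad \rho_T\le P_T(0,1)\le2+n.
\]
Thus $(F_t)$ and $(\rho_t)$ are both nondecreasing sequences in $[2,2+n]$.

Take $\sigma_t=1/F_t+\varepsilon_t/\rho_t\le1$. By Cauchy--Schwarz,
\[
\|v-ax_t\|\le\|v-a\bar x_t\|+|a|\sqrt{\varepsilon_t}
\le\sqrt{\sigma_tP_t(v,a)}.
\]
Moreover, $\sigma_t$ is the average of $2/F_t$, $2/\rho_t$, and $0$ with weights
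$\frac12$, $\frac{\varepsilon_t}2$, and $\frac{1-\varepsilon_t}2$. Jensen's
inequality and $\chi\ge0$ give
\[
w_t\chi(\sigma_t)\le\tfrac12(F_t-F_{t-1})\,\chi(2/F_t)
+\tfrac12(\rho_t-\rho_{t-1})\,\chi(2/\rho_t).
\]
Summed over $t$, the right side is the average of two lower Riemann sums of the
nonnegative, nonincreasing function $\tau\mapsto\chi(2/\tau)$ on subintervals
of $[2,2+n]$.
\end{proof}

\subsection{The quadratic minimum and log wealth}\label{sec:potential}
Let $M_t=\min_{\mathcal C}Q_t$ and $\Psi_t=M_t+\log W_t$, and define
\begin{equation}\label{eq:chi}
\chi(\sigma)=\max_{0\le y\le1/2}
\bigl\{\sigma(\tfrac12+y)^2-\gamma y^2\bigr\}.
\end{equation}
This is a maximum of increasing affine functions and $\chi(0)=0$, so
Lemma~\ref{lem:sum} applies to it. We show that
\begin{equation}\label{eq:step}
\Psi_t\ge\lambda_t\bigl(\Psi_{t-1}-b_t\chi(\sigma_t)\bigr).
\end{equation}
If $B_{t-1}=0$, both sides vanish. Otherwise, by \eqref{eq:Q}, the part of
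$Q_{t-1}+s_t$ of degree two is
\[
Q_0(v,a)+\frac1{B_{t-1}}\sum_{i\le t}w_i\|v-ax_i\|^2\ \ge\ P_t(v,a),
\]
because $B_{t-1}\le1$. This comparison is what removes rescaling from the
curvature analysis.

Given $(v,a)\in\mathcal C$, put $\xi=(v-v_t)-(a-a_t)x_t$ and $k=h_t+2b_tr_t$,
and expand $Q_{t-1}+s_t$ about $(v_t,a_t)$. The first-order term of $Q_{t-1}$
is nonnegative by optimality of the leader, and that of $s_t$ is
$\langle k,\xi\rangle$. The second-order term is at least
$P_t(v-v_t,a-a_t)\ge\|\xi\|^2/\sigma_t$. Therefore
\begin{align*}
(Q_{t-1}+s_t)(v,a)-M_{t-1}
&\ge s_t^*+\langle k,\xi\rangle+\|\xi\|^2/\sigma_t
\ \ge\ s_t^*-\sigma_t\|k\|^2/4\\
&\ge(1-b_t\sigma_t)s_t^*-b_t\sigma_t/4\\
&\ge q_t^2-q_t-b_t\sigma_t(\tfrac12-q_t)^2.
\end{align*}
The second line uses $\|k\|^2=p_t^2+4b_ts_t^*$ and $p_t^2\le b_t$. The third
uses \eqref{eq:local} and $b_t\sigma_t\le1$. For the wealth, $|q_t|\le\frac12$
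and the power series of the logarithm give
\[
\log(1+q_t)\ge q_t-4q_t^2\sum_{i\ge2}\frac{2^{-i}}i=q_t-q_t^2+\gamma q_t^2.
\]
Adding the last two displays and using $\gamma\ge b_t\gamma$, we obtain
\[
\min_{\mathcal C}(Q_{t-1}+s_t)+\log\bigl(W_{t-1}(1+q_t)\bigr)
\ge\Psi_{t-1}-b_t\chi(\sigma_t).
\]
Since $Q_0\ge0$ and $\log$ is concave, \eqref{eq:update} shows that $\Psi_t$ is
at least $\lambda_t$ times the left side. This proves \eqref{eq:step}.

Multiplied by $B_t$, \eqref{eq:step} reads
$B_t\Psi_t\ge B_{t-1}\Psi_{t-1}-w_t\chi(\sigma_t)$. Summing and applying
Lemma~\ref{lem:sum} gives the first inequality in
\begin{equation}\label{eq:key}
\boxed{M_T+\log W_T\ \ge\ -\int_2^{2+n}\chi(2/\tau)\,d\tau\ \ge\ -\Phi.}
\end{equation}
For the second, let $\kappa\in[\frac14,1]$. The inequality
$(\frac12+y)^2\le\kappa+2(1-\kappa)y$ holds at $y=0$ and $y=\frac12$, hence
between them by convexity. Inserting it in \eqref{eq:chi} and maximizing over
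all real $y$ gives $\chi(\sigma)\le\kappa\sigma+(1-\kappa)^2\sigma^2/\gamma$.
The integrals of $2/\tau$ and $(2/\tau)^2$ over $[2,2+n]$ are $2L$ and
$2\vartheta$, which yields the expression minimized in \eqref{eq:H}.

\subsection{From the minimum to the regret bounds}\label{sec:finish}
Fix $u\in K$ and $a>0$, and write $\delta_t=\|x_t-u\|\le1$. We claim that
\begin{equation}\label{eq:master}
\mathcal L_T(u)\le C(u)a+\frac Ha+\sum_t\bigl(j_t\delta_t+aw_t\delta_t^2\bigr).
\end{equation}
The right side is nonnegative, so we may assume $\mathcal L_T(u)>0$. Then
\eqref{eq:W} and \eqref{eq:convex} give $W_T\le\min\{1+m,\,2+\sqrt{2S_T}\}$.
By \eqref{eq:key} and \eqref{eq:Q},
\[
-H\le M_T\le Q_T(au,a)
=C(u)a^2-a\sum_t\langle\bar g_t,x_t-u\rangle+a^2\sum_tw_t\delta_t^2.
\]
Divide by $a$ and use $\langle g_t-\bar g_t,x_t-u\rangle\le j_t\delta_t$ to
obtain \eqref{eq:master}. Since $\sum_tj_t\delta_t\le1$, \eqref{eq:B} follows.

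For $\alpha$-strongly convex losses, put $c=\alpha-2a\Gamma$. Then
\eqref{eq:sc} and \eqref{eq:master} give
\[
\mathcal R_T(u)\le C(u)a+\frac Ha
+\sum_t\Bigl(j_t\delta_t-\frac c2\delta_t^2\Bigr).
\]
The sum is at most $1$ if $c\ge0$, and also at most $J/(2c)$ if $c>0$. These
are \eqref{eq:C} and \eqref{eq:D}. In the same way, \eqref{eq:sc} alone gives
$\mathcal R_T(u)\le\sum_t(\|g_t\|\delta_t-\frac\alpha2\delta_t^2)
\le S_T/(2\alpha)$. If $H>0$, the function $C(u)a+H/a$ decreases up to
$a=\sqrt{H/C(u)}$ and increases afterwards, which identifies the best
admissible $a$. If $H=0$, let $a\downarrow0$ in \eqref{eq:D}.
Theorem~\ref{thm:main} is proved.\qed

\section{A smaller constant}\label{sec:sharp}
The parameter $\kappa$ served only to compare the integral in \eqref{eq:key}
with $\Phi$. Omitting that comparison improves the result.

\begin{corollary}\label{cor:sharp}
Theorem~\ref{thm:main} remains true with $\Phi$ replaced by
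$\Phi_*=\int_2^{2+n}\chi(2/\tau)\,d\tau$, and
\[
\Phi_*\le\min\{\Phi,\ L/2+2.73\}.
\]
\end{corollary}

For comparison, $\Phi-L/2$ tends to $9/(8\gamma)>4.94$ as $n\to\infty$.

\begin{proof}
Section~\ref{sec:finish} uses only that $\Phi\ge0$ and
$M_T+\log W_T\ge-\Phi$. Both hold for $\Phi_*$, and $\Phi_*\le\Phi$, by
\eqref{eq:key}. The maximum in \eqref{eq:chi} is attained at $y=\frac12$ if
$\sigma\ge\gamma/2$, and at $y=\sigma/(2\gamma-2\sigma)$ otherwise. Hence
\[
\chi(2/\tau)=
\begin{cases}
2/\tau-\gamma/4,&2\le\tau\le4/\gamma,\\
1/(2\tau-4/\gamma),&\tau\ge4/\gamma.
\end{cases}
\]
Taking $y=0$ shows that $\chi(2/\tau)\ge1/(2\tau)$, so
\[
\Phi_*-\frac L2\le\int_2^\infty\Bigl(\chi(2/\tau)-\frac1{2\tau}\Bigr)d\tau
=\frac32\log\frac2\gamma-1+\frac\gamma2+\frac12\log2<2.73.\qedhere
\]
\end{proof}

\section{Discussion and limitations}\label{sec:discussion}
The proof separates two matters that the original invariant treats together.
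The betting rule determines the one-round cost $\chi$. The geometry of the
points $x_t$ determines how such costs add up, and Lemma~\ref{lem:sum} settles
this without reference to the algorithm. This also accounts for the form of
$\Phi$: the terms $L$ and $\vartheta$ come from integrating the linear and
quadratic parts of a majorant of $\chi$.

The guarantees for varying curvature in \citep[Section~7]{Asgari} are deduced
there from \eqref{eq:B} and $w_t\le G$, so they inherit the shorter proof and
the smaller constant. The limitations of the algorithm are unchanged. It needs
a diameter bound and exact minimization over the cone, its strongly convex
bound keeps additive terms in $D\widehat G$ and $\mu D^2$, and nothing is
claimed here for exp-concave losses.

{\small
\begin{thebibliography}{15}

\bibitem[Asgari(2026)]{Asgari}
Kamiar Asgari.
\newblock Gradient-only online convex optimization with a single quadratic
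leader.
\newblock arXiv:2610.00190, 2026.

\bibitem[Carpentier et~al.(2020)]{CVA}
Alexandra Carpentier, Claire Vernade, and Yasin Abbasi-Yadkori.
\newblock The elliptical potential lemma revisited.
\newblock arXiv:2010.10182, 2020.

\bibitem[Cutkosky(2019)]{Cutkosky}
Ashok Cutkosky.
\newblock Artificial constraints and hints for unbounded online learning.
\newblock In \emph{Conference on Learning Theory}, pages 874--894, 2019.

\bibitem[Cutkosky and Orabona(2018)]{CO}
Ashok Cutkosky and Francesco Orabona.
\newblock Black-box reductions for parameter-free online learning in Banach
spaces.
\newblock In \emph{Conference on Learning Theory}, pages 1493--1529, 2018.

\bibitem[Grand-Cl\'ement et~al.(2026)]{Conic}
Julien Grand-Cl\'ement, Joon Kwon, and Francesco Orabona.
\newblock Conic-lifting for learning-rate-free convex optimization.
\newblock arXiv:2610.39531, 2026.

\bibitem[Hazan et~al.(2007)]{Hazan}
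Elad Hazan, Amit Agarwal, and Satyen Kale.
\newblock Logarithmic regret algorithms for online convex optimization.
\newblock \emph{Machine Learning}, 69(2--3):169--192, 2007.

\bibitem[Kalai and Vempala(2005)]{KV}
Adam Kalai and Santosh Vempala.
\newblock Efficient algorithms for online decision problems.
\newblock \emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem[McMahan(2017)]{McMahan}
H.~Brendan McMahan.
\newblock A survey of algorithms and analysis for adaptive online learning.
\newblock \emph{Journal of Machine Learning Research}, 18(90):1--50, 2017.

\bibitem[Orabona(2019)]{Orabona}
Francesco Orabona.
\newblock A modern introduction to online learning.
\newblock arXiv:1912.13213, 2019.

\bibitem[Orabona and P\'al(2016)]{OP}
Francesco Orabona and D\'avid P\'al.
\newblock Coin betting and parameter-free online learning.
\newblock In \emph{Advances in Neural Information Processing Systems},
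volume~29, 2016.

\bibitem[Streeter and McMahan(2010)]{SM}
Matthew Streeter and H.~Brendan McMahan.
\newblock Less regret via online conditioning.
\newblock arXiv:1002.4862, 2010.

\bibitem[van Erven and Koolen(2016)]{MetaGrad}
Tim van Erven and Wouter~M. Koolen.
\newblock MetaGrad: Multiple learning rates in online learning.
\newblock In \emph{Advances in Neural Information Processing Systems},
volume~29, 2016.

\bibitem[Wang et~al.(2019)]{Maler}
Guanghui Wang, Shiyin Lu, and Lijun Zhang.
\newblock Adaptivity and optimality: A universal algorithm for online convex
optimization.
\newblock In \emph{Uncertainty in Artificial Intelligence}, pages 659--668,
2019.

\bibitem[Yang et~al.(2027)]{Yang}
Wenhao Yang, Matan Schliserman, Peng Zhao, Tomer Koren, and Lijun Zhang.
\newblock Revisiting universal online convex optimization.
\newblock Preprint, arXiv:2612.49342.

\bibitem[Zinkevich(2003)]{Zinkevich}
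Martin Zinkevich.
\newblock Online convex programming and generalized infinitesimal gradient
ascent.
\newblock In \emph{International Conference on Machine Learning}, pages
928--936, 2003.

\end{thebibliography}
}
\end{document}
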